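\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Short Proof of Convergence for Differentially Private\\ Federated Multi-task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private federated learning needs guarantees that training still converges when the shared gradients are noisy. Wu, Chen and Wang stated such guarantees for their method \texttt{DPFedMTL} in the nonconvex, convex and strongly convex cases, within a theory of stable subspace decompositions. We give a short direct proof that uses only two properties of a diagonal matrix. For the iteration defined in their convergence analysis, it gives the nonconvex and strongly convex theorems in full, with smaller error terms and fewer hypotheses. The convex theorem is false as printed, because noise can push the iterates out of the initial level set. We prove the same inequality with a corrected radius, and also with the original radius under an explicit condition on the noise. One more lemma handles heterogeneous clients with stale shared parameters. There the printed constants require a lower bound on the smoothness constant, and we show that some such condition is unavoidable.
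\end{abstract}

\section{Introduction}
Clients with related tasks can benefit from training together even when they cannot pool their data. A common design shares the lower layers of a network and leaves the upper layers with each client. Since shared gradients can reveal information, they are perturbed before use, and one must then quantify what the perturbation costs.

Wu, Chen and Wang~\cite{wu} study this design under the name \texttt{DPFedMTL}. Their main result is a convergence guarantee in three parts, Theorems 5.1--5.3 of~\cite{wu}. They approach it through restriction and interpolation operators and a stable decomposition of the parameter space into overlapping subspaces.

In this paper, we avoid that theory. A step of the method multiplies a noisy gradient by a random diagonal matrix $P$ with $P^2\preceq P$ and $\E P=I/M$, where $M$ is the number of clients. These two facts give the required decay in one display. The results are as follows.
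\begin{itemize}
\item For the iteration of~\cite[Section 5.1]{wu}, we prove the nonconvex and strongly convex theorems with their printed constants, and the convex theorem with a corrected radius. No gradient bound is needed, and the error per step is at least $M$ times smaller than the printed one. Section~\ref{sec:conv} contains the whole proof.
\item The same three proofs apply when clients use their own gradients at stale parameters. Only the error per step changes (Section~\ref{sec:local}).
\item We do not prove the printed convex bound unconditionally, nor the printed constants for stale parameters at every smoothness scale. Both claims are false. Section~\ref{sec:ex} gives counterexamples, together with a valid convex bound in terms of the original radius.
\end{itemize}
The privacy analysis of~\cite{wu} is independent of these results and is not revisited.

\section{Background and Related Work}

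\noindent\textbf{Subspace Descent.}
The arXiv text of~\cite{wu} states its convergence lemmas and theorems without proofs. The method it names is that of Chen, Hu and Wu~\cite{chw}, who extend Nesterov's analysis of randomized coordinate descent~\cite{nesterov} to overlapping subspaces. That route constructs a stable decomposition, converts it by duality into a lower bound on the restricted gradients, and then derives sufficient decay. It is carried out in~\cite{chw} without noise or stale parameters. We keep the idea of sufficient decay and remove the two steps before it.

\smallskip
\noindent\textbf{Partial Personalization.}
Related methods with shared and personal parameters are analyzed in~\cite{hanzely,pillutla,ccyw}, and with privacy noise in~\cite{bietti}. The nonconvex analysis of Chen, Cao, Yuan and Wen~\cite{ccyw} is close to our Section~\ref{sec:local}. It uses six supporting lemmas, including a recursive estimate of client drift, and obtains vanishing error for small tuned step sizes. These works concern other algorithms and step sizes. For the fixed-step bounds of~\cite{wu}, one lemma is enough and the drift needs only the triangle inequality.

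\smallskip
\noindent\textbf{Stochastic Gradient Techniques.}
Our elementary tools are known. The passage from decay to the nonconvex and strongly convex rates is the textbook one~\cite{bottou}. The reciprocal argument in the convex case appears in~\cite{nesterov,chw}, and recursions with additive errors are treated in~\cite{tappenden}. Following the average of local copies is standard for local SGD~\cite{stich}, and the diversity condition comes from~\cite{haddadpour}. Theorem~\ref{thm:R0} uses the suffix averages of Shamir and Zhang~\cite{shamir}; see~\cite{condat} for recent sharp last-iterate bounds for SGD.

\section{Federated Multi-task Learning}

\subsection{Setup}
Client $i\in\{1,\dots,M\}$ owns a parameter $w_i\in\V_i$, and all clients share $u=w_{M+1}\in\V_{M+1}$. The spaces are Euclidean. On their orthogonal sum $\V$ we minimize
\[
f(w)=\frac1M\sum_{i=1}^M f_i(w_i,u),\qquad w=(w_1,\dots,w_M,u),\qquad f^*=\inf f>-\infty .
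\]
As in the convergence analysis of~\cite{wu}, each round selects one client $i$ uniformly at random. It also draws a noise vector $n\sim\mathcal N(0,(S\sigma)^2I)$ in $\V_{M+1}$, where $S$ is the sensitivity and $\sigma$ the noise multiplier. The two draws are independent of each other and of the past, and $w^0$ is fixed. With the smoothness constant $L$ and diversity constant $\lambda$ of Assumption~\ref{as:lip}, put
\[
\eta=\frac1{\lambda L},\qquad \gamma=\frac{\eta}{M},\qquad s^2=\E\|n\|^2=(S\sigma)^2\dim\V_{M+1}.
\]

\subsection{The Iteration}
Let $P_i$ be the diagonal matrix equal to $1$ on $\V_i$, to $1/M$ on $\V_{M+1}$, and to $0$ elsewhere. The update formula of~\cite[Section 5.1]{wu} reads
\begin{equation}\label{eq:iter}
w^{t+1}=w^t-\eta P_i\bigl(\nabla f(w^t)+n\bigr).
\end{equation}
There $w^t$ is given by the same formula as the virtual average $\bar w^t$ in the theorems, so we use one symbol for both. The pseudocode in~\cite[Algorithm 1]{wu} differs from~\eqref{eq:iter}: it uses gradients of $f_i$ and aggregates every $H$ rounds. Section~\ref{sec:local} covers these features.

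\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminaries}
\begin{assumption}[Local Smoothness]\label{as:lip}
We have $\lambda\ge1$, and $\|\nabla f(w+h)-\nabla f(w)\|\le L\|h\|$ for all $w\in\V$, $i\le M$ and $h\in\V_i\oplus\V_{M+1}$.
\end{assumption}

This is Assumption 5.1 of~\cite{wu}, read as a condition on increments in a client's subspace, as in~\cite{chw}. In~\cite{wu}, $\lambda$ bounds the diversity $\frac1M\sum_i\|\partial_uf_i\|^2/\|\partial_uf\|^2$, which is at least $1$ by Jensen's inequality.\footnote{The denominator displayed in~\cite[Assumption 5.5]{wu} lacks the averaging weights of~\cite{haddadpour}, which we restore. Without them $\eta=M^2/L$ would be allowed, and~\eqref{eq:iter} could diverge on a quadratic personal block.} In this section we use nothing else about $\lambda$.

Integrating the gradient along a segment gives
\begin{equation}\label{eq:descent}
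f(w+h)\le f(w)+\ip{\nabla f(w)}{h}+\tfrac L2\|h\|^2,\qquad h\in\V_i\oplus\V_{M+1}.
\end{equation}
Any $h\in\V$ is a sum of $M$ such increments of norm at most $\|h\|$. So $\nabla f$ is Lipschitz on $\V$ with constant $ML\le1/\gamma$, and all expectations below are finite. Write
\[
\delta_t=\E f(w^t)-f^*,\qquad G_t=\E\|\nabla f(w^t)\|^2 .
\]

With $B$ a bound on the shared gradient, the error per step printed in~\cite{wu} is
\[
\eps_*=\frac{H^2B^2}{2\lambda^2}+\frac1{\lambda^2}\Bigl(2H^2+\frac1{2ML}\Bigr)s^2 .
\]
Their convex theorem has $HB^2$ in place of $H^2B^2$. We call that value $\eps_*'$, so $\eps_*'\le\eps_*$.

\subsection{Convergence Results}

\subsubsection{Sufficient Decay}
\begin{lemma}[Sufficient Decay]\label{lem:decay}
Under Assumption~\ref{as:lip}, iteration~\eqref{eq:iter} satisfies
\begin{equation}\label{eq:D}
\delta_{t+1}\le\delta_t-\frac\gamma2\,G_t+\eps\qquad(t\ge0)\tag{D}
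\end{equation}
for every $\eps\ge\eps_0:=L\gamma^2s^2/2=s^2/(2\lambda^2M^2L)$. Since $M\eps_0\le\eps_*'$, this includes $\eps_*'$ and $\eps_*$.
\end{lemma}
\begin{proof}
Condition on $w^t$ and let $g=\nabla f(w^t)$. The step is $-\eta P_ig-\gamma n$, and $n$ is centered and independent of $i$. The entries of $P_i$ lie in $[0,1]$, so $\|P_ig\|^2\le\ip g{P_ig}$. Also $\E P_i=I/M$ and $L\eta\le1$. By~\eqref{eq:descent},
\[
\E f(w^{t+1})-f(w^t)\le-\eta\,\E\ip g{P_ig}+\frac{L\eta^2}2\E\|P_ig\|^2+\eps_0\le-\frac{\eta}{2M}\|g\|^2+\eps_0 .
\]
Now average over $w^t$.
\end{proof}

The next three theorems use only Assumption~\ref{as:lip} and~\eqref{eq:D}. Each holds for every $T\ge1$.

\subsubsection{Nonconvex Case}
\begin{theorem}[Nonconvex Objectives]\label{thm:nc}
Under Assumption~\ref{as:lip} and~\eqref{eq:D},
\[
\frac1T\sum_{t=0}^{T}G_t\le\frac{2\lambda ML}{T}\,\delta_0+2\lambda ML\,\eps .
\]
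\end{theorem}
\begin{proof}
An exact gradient step of size $\gamma$ from $w^T$ lowers $f$ by at least $\frac\gamma2\|\nabla f(w^T)\|^2$, so $\frac\gamma2G_T\le\delta_T$. Adding~\eqref{eq:D} for $t<T$ gives $\frac\gamma2\sum_{t=0}^TG_t\le\delta_0+T\eps$.
\end{proof}

The choice $\eps=\eps_*$ gives Theorem 5.1 of~\cite{wu}, where the summand is misprinted with $\bar w^T$ for $\bar w^t$. The choice $\eps=\eps_0$ lowers the limiting error to $s^2/(\lambda M)$.

\subsubsection{Convex Case}
\begin{theorem}[Convex Objectives]\label{thm:cvx}
Under Assumption~\ref{as:lip} and~\eqref{eq:D}, let $f$ be convex with a nonempty set $X^*$ of minimizers. Let $R>0$ satisfy $\E\operatorname{dist}(w^t,X^*)^2\le R^2$ for $t\le T$. Then
\begin{equation}\label{eq:cvx}
\delta_T\le\frac{2\lambda MLR^2}{T}+\alpha,\qquad \alpha=\sqrt{2\lambda MLR^2\eps}.
\end{equation}
\end{theorem}
\begin{proof}
Put $a=\gamma/(2R^2)$ and $x_t=\delta_t-\alpha$, so that $\eps=a\alpha^2$. Convexity, Cauchy--Schwarz and the Lipschitz bound give $\delta_t\le R\sqrt{G_t}\le R^2/\gamma=1/(2a)$. Hence~\eqref{eq:D} yields
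\[
x_{t+1}\le x_t-a\delta_t^2+a\alpha^2=x_t\bigl(1-a(\delta_t+\alpha)\bigr).
\]
We may assume $x_T>0$. Then $\alpha<1/(2a)$, so the last factor is positive, and all earlier $x_t$ are positive too. The factor is at most $1-ax_t$, so $1/x_{t+1}\ge1/x_t+a$. Thus $x_T\le1/(aT)$.
\end{proof}

Theorem 5.2 of~\cite{wu} asserts~\eqref{eq:cvx} with $\eps=\eps_*'$ and $R=R_0$, where $R_0$ bounds the distances from points of $\{f\le f(w^0)\}$ to minimizers. If $\sigma=0$, every step of~\eqref{eq:iter} is nonincreasing in $f$, so this choice of $R$ is valid. For $\sigma>0$ the assertion can fail (Example~\ref{ex:cvx}), and Theorem~\ref{thm:R0} gives a range in which it holds.

\subsubsection{Strongly Convex Case}
\begin{theorem}[Strongly Convex Objectives]\label{thm:sc}
Under Assumption~\ref{as:lip} and~\eqref{eq:D}, let $f$ be $c$-strongly convex. Then
\[
\delta_T-\beta\le\Bigl(1-\frac{c}{\lambda ML}\Bigr)^T(\delta_0-\beta),\qquad\beta=\frac{\lambda ML}{c}\,\eps .
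\]
\end{theorem}
\begin{proof}
Minimizing both sides of $f(z)\ge f(w)+\ip{\nabla f(w)}{z-w}+\frac c2\|z-w\|^2$ over $z$ gives $G_t\ge2c\delta_t$. So~\eqref{eq:D} implies $\delta_{t+1}-\beta\le(1-\gamma c)(\delta_t-\beta)$. The factor is nonnegative because $c\le L$, and we iterate.
\end{proof}

The choice $\eps=\eps_*$ gives Theorem 5.3 of~\cite{wu}. Dropping the gradient bound matters here, since no strongly convex $f$ has $\partial_uf$ bounded on all of $\V$. This completes the proof for iteration~\eqref{eq:iter}.

\section{Extension to Local Updates}\label{sec:local}

\subsection{Stale Copies}
Now let client $j$ keep its own copy $u_j$ of the shared parameter, with all copies equal at the start. The selected client performs
\begin{equation}\label{eq:local}
(p_i,q_i)=\nabla f_i(w_i^t,u_i^t),\qquad w_i\leftarrow w_i-\eta p_i,\qquad u_i\leftarrow u_i-\eta(q_i+n).
\end{equation}
After each round $t\equiv0\pmod H$, all copies are replaced by their mean. Let $u^t=\frac1M\sum_ju_j^t$, and let $w^t=(w_1^t,\dots,w_M^t,u^t)$ be the virtual average. Write
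\[
(a_i,b_i)=\nabla f_i(w_i^t,u^t),\qquad b=\frac1M\sum_jb_j=\partial_uf(w^t).
\]
We take $M\ge2$, since for $M=1$ this is~\eqref{eq:iter}.

\begin{assumption}[Smooth Clients, Bounded Diversity and Shared Gradient]\label{as:local}
Each $\nabla f_i$ is $L$-Lipschitz, $\lambda\ge1$, and in every round $\E\|q_i\|^2\le\lambda\,\E\|b\|^2$ and $\E\|b\|^2\le B^2$.
\end{assumption}

This implies Assumption~\ref{as:lip}. The last two conditions are Assumptions 5.5 and 5.6 of~\cite{wu}, required only in mean square along the run.

\begin{lemma}[Sufficient Decay with Stale Copies]\label{lem:local}
Under Assumption~\ref{as:local}, the virtual average of~\eqref{eq:local} satisfies~\eqref{eq:D} with
\[
\eps=\eps_1:=\eps_0+\frac{(H-1)^2(B^2+s^2)}{\lambda^2M^2L}.
\]
\end{lemma}
\begin{proof}
In one round, $w_i$ moves by $-\eta p_i$ and $u^t$ moves by $-\kappa(q_i+n)$, where $\kappa=\gamma$. Apply the quadratic upper bound to each $f_j$ and average over $j$, noting that only $f_i$ depends on $w_i$. Using $L\eta\le1$, the diversity bound and $L\lambda=1/\eta$, we get
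\begin{equation}\label{eq:step}
\delta_{t+1}-\delta_t\le\gamma\,\E\Bigl[\frac12\|p_i\|^2-\ip{a_i}{p_i}\Bigr]+\kappa\,\E\Bigl[\frac{\kappa}{2\eta}\|b\|^2-\ip b{q_i}\Bigr]+\frac{L\kappa^2s^2}2 .
\end{equation}
The first bracket equals $\frac12\|p_i-a_i\|^2-\frac12\|a_i\|^2$. In the second, $\kappa/(2\eta)\le\frac14$, $\E\ip b{b_i}=\E\|b\|^2$, and $\ip b{b_i-q_i}\le\frac14\|b\|^2+\|q_i-b_i\|^2$. Its mean is therefore at most $\E\|q_i-b_i\|^2-\frac12\E\|b\|^2$. Since $a_j=M\partial_{w_j}f(w^t)$, we have $\E\|a_i\|^2+\E\|b\|^2\ge G_t$. Smoothness of $f_i$ now gives
\[
\delta_{t+1}-\delta_t\le-\frac\gamma2G_t+\eps_0+\frac{\gamma L^2}{M}\,\E\sum_j\|u_j^t-u^t\|^2 .
\]
The copies were last synchronized at a time $t_0\ge t-H+1$. A mean minimizes squared distances, so replacing $u^t$ by $u^{t_0}$ can only increase the sum. Each round since $t_0$ moved the vector $(u_1,\dots,u_M)$ by at most $\eta\sqrt{\lambda B^2+s^2}$ in root mean square. By the triangle inequality, the expected sum is at most $(H-1)^2\eta^2\lambda(B^2+s^2)$.
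\end{proof}

Theorems~\ref{thm:nc}--\ref{thm:sc} thus hold for~\eqref{eq:local} with $\eps=\eps_1$, for all $H$ and $L$. If $H=1$, then $\eps_1=\eps_0$. In general, $\eps_1\le\eps_*$ when $M^2L\ge2$, and $\eps_1\le\eps_*'$ when $M^2L\ge2H$.

\subsection{The Server Model}
Read verbatim with one client per round, Algorithm 1 of~\cite{wu} overwrites the selected client's copy with the server's value before every step. The server adopts the result in aggregation rounds and discards it otherwise. Let $u^t$ now be the server's value, and keep Assumption~\ref{as:local}.

Then $(p_i,q_i)=(a_i,b_i)$, and~\eqref{eq:step} holds with $\kappa=\eta$ in aggregation rounds and $\kappa=0$ in the others. Its right side is at most $-\frac\gamma2G_t+\frac12L\eta^2s^2$ in the first case and $-\frac\gamma2G_t+\frac\gamma2B^2$ in the second. So~\eqref{eq:D} and the three theorems hold for the server model with
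\[
\eps=\max\Bigl\{\frac{s^2}{2\lambda^2L},\ \frac{B^2}{2\lambda ML}\Bigr\}.
\]
This is at most $\eps_*'$ when $4H^2L\ge1$ and $HML\ge\lambda$.

\section{Limits of the Printed Bounds}\label{sec:ex}

\subsection{Counterexamples}
In both examples all blocks are one-dimensional. Let $\phi(x)=x^2/2$ for $|x|\le1$ and $\phi(x)=|x|-1/2$ otherwise. This function is convex, and $\phi'$ is $1$-Lipschitz and bounded by $1$.

\begin{example}[The level-set radius is not enough]\label{ex:cvx}
Let $f_i=\phi(w_i)+\phi(u)$, $L=B=\lambda=H=1$ and $s>0$. Start at $w_1=\dots=w_M=0$ and $u=r$, where $0<r\le M^{-1/2}$. All assumptions for the convex case hold, with $R_0=\sqrt M\,r$. As $r\to0$, the right side of~\eqref{eq:cvx} with $R=R_0$, $\eps=\eps_*'$ and $T=1$ tends to $0$. However, for both~\eqref{eq:iter} and~\eqref{eq:local},
\[
\delta_1=\E\,\phi\bigl((1-\gamma)r-\gamma n\bigr)\longrightarrow\E\,\phi(\gamma n)>0 .
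\]
For the server model, replace $\gamma$ by $\eta$. So Theorem 5.2 of~\cite{wu} fails for all three versions of the method.
\end{example}

\begin{example}[Stale copies need a condition on $L$]\label{ex:scale}
Run~\eqref{eq:local} with $M=2$, $f_1=\rho\,\phi(u)$, $f_2=0$, $\sigma=0$ and $u^0=1$. Take $L=B=\rho$ and $\lambda=2$. A step of client 1 halves $u_1$, and a step of client 2 does nothing. Thus $0\le u_1^t\le u^t\le1$ always, which gives Assumption~\ref{as:local}.

For $t\le H$ we have $u_2^t\ge3/4$, so $u^t\ge1/4$ and $G_t\ge\rho^2/64$. The bound of Theorem~\ref{thm:nc} with $\eps=\eps_*$ would be $2\rho^2/T+H^2\rho^3$. For $T=H=256$ and $\rho=2^{-24}$, this equals $3\rho^2/256<\rho^2/64$. The server model has $u^t\ge1/2$ for $t\le H$ and violates the bound as well.
\end{example}

The second failure comes from scaling. Multiplying the losses by $\rho$ should multiply the error per step by $\rho$, but it multiplies $H^2B^2/(2\lambda^2)$ by $\rho^2$.

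\subsection{Convex Case with the Original Radius}
\begin{theorem}[Convex Objectives, Initial Radius]\label{thm:R0}
Under Assumption~\ref{as:lip}, let $f$ be convex with a minimizer $w^*$ such that $\|w^0-w^*\|\le R_0$. Then iteration~\eqref{eq:iter} satisfies
\[
\delta_T\le\frac{3\lambda MLR_0^2}{2T}+\gamma s^2(2+\ln T)\qquad(T\ge1).
\]
In particular, Theorem 5.2 of~\cite{wu} holds as printed whenever $s(2+\ln T)\le\sqrt\lambda\,MLR_0$.
\end{theorem}
\begin{proof}
Split $w^0-w^*=h'+h''$ into its personal and shared parts. For fixed $u$, the function $f$ is separable in $w_1,\dots,w_M$, so~\eqref{eq:descent} holds for the increment $2h'$ as well as for $2h''$. By convexity,
\[
\delta_0\le\tfrac12f(w^*+2h')+\tfrac12f(w^*+2h'')-f^*\le LR_0^2 .
\]

Let $z$ be $w^*$ or an iterate $w^k$ with $k\le t$. Put $r_t=\E\|w^t-z\|^2$ and $\nu=\gamma s^2$. Expanding the square and using convexity and the two properties of $P_i$ gives
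\[
r_{t+1}\le r_t-2\gamma\,\E[f(w^t)-f(z)]+M\gamma^2G_t+\gamma\nu .
\]
Bound $G_t$ by Lemma~\ref{lem:decay}. Since $M\eps_0\le\nu/2$,
\begin{equation}\label{eq:comp}
\E[f(w^t)-f(z)]+M(\delta_{t+1}-\delta_t)\le\frac{r_t-r_{t+1}}{2\gamma}+\nu .
\end{equation}

Define $A_k=(\delta_k+\dots+\delta_{T-1}+M\delta_T)/(T-k+M)$, so that $A_T=\delta_T$. Summing~\eqref{eq:comp} over $0\le t<T$ with $z=w^*$, and using $M\delta_0\le R_0^2/\gamma$, gives $A_0\le3R_0^2/(2\gamma T)+\nu$. Summing over $k\le t<T$ with $z=w^k$ gives $A_k-\delta_k\le\nu$. Therefore
\[
A_{k+1}-A_k=\frac{A_k-\delta_k}{T-k+M-1}\le\frac{\nu}{T-k},
\]
and $\delta_T\le A_0+\nu(1+\ln T)$. The last claim follows because the printed $\alpha$ is at least $R_0s/\sqrt\lambda$.
\end{proof}

\section{Conclusion}
The convergence theory of \texttt{DPFedMTL} follows from a single decay inequality, and for the iteration analyzed in~\cite{wu} that inequality follows from $P_i^2\preceq P_i$ and $\E P_i=I/M$. This gives the nonconvex and strongly convex guarantees with smaller errors, and the convex guarantee once its radius is corrected. Stale local copies change only the additive error in the decay inequality.

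\end{document}
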